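\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{In-Trajectory Inverse Reinforcement Learning:\\ A Short Pathwise Proof of the Local Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In-trajectory inverse reinforcement learning (IRL) estimates an expert's reward from a single trajectory while that trajectory is still unfolding. The main theorem of Liu and Zhu (NeurIPS 2024) bounds the expected local regret of their algorithm, MERIT-IRL, by $O(\sqrt{T}+\log T+\sqrt{T}\log T)$. Its proof combines a two-timescale analysis, Hessian estimates, and the mixing of a Markov chain. We prove the theorem from two elementary facts instead: the soft-optimal log-policy is Lipschitz in the reward parameter, and the iterates never leave a fixed ball. The discount in the losses then bounds the local regret by a constant, on every trajectory and without ergodicity. This constant is at most the coefficient $D_1$ of the original bound, so the original inequality follows for every $T$. The same two facts give constant regret, without the linearity assumed for the earlier $O(\log T)$ bound.
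\end{abstract}

\section{Introduction}
Inverse reinforcement learning (IRL) explains an expert's behavior by a reward function under which that behavior is likely \cite{ziebart,zeng}. Most methods need finished demonstrations. Liu and Zhu \cite{lz} introduced the in-trajectory setting, in which the learner revises its reward after each state-action pair of one unfinished demonstration. Their main result \cite[Theorem 1]{lz} states that their algorithm, MERIT-IRL, has sub-linear local regret.

The proof in \cite{lz} is long because it treats the algorithm as stochastic gradient descent with biased gradients and correlated data. However, neither the bias nor the correlation has to be estimated. The loss at time $i$ carries the weight $\gamma^i$, whereas the local regret divides the sum of the first $t+1$ gradients by $t+1$. If the iterates stay bounded, then so does this sum. The local regret at time $t$ is therefore $O((t+1)^{-2})$, which is summable.

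\textbf{Contribution statement}. We turn this observation into a complete proof that uses no lemma of \cite{lz}. There are two results.

First, we prove \cite[Theorem 1]{lz} for the same algorithm, losses, step sizes, and state-action spaces. The conclusion is stronger: the bound does not depend on $T$, holds on every sample path, and needs no ergodicity assumption.

Second, we bound the regret by a constant for possibly non-linear rewards. This improves the $O(\log T)$ rate that \cite[Theorem 2]{lz} gives for linear rewards.

\section{Related works}
The closest work is \cite{lz}, which contains the only earlier proof of the theorem that we know of. It builds on the single-loop analysis of maximum likelihood IRL \cite{zeng,zeng2}. Appendix \ref{app:distinction} compares that proof with ours.

Paper \cite{hazan} introduces local regret and controls it by reaching a near-stationary point in every round. Our proof needs no stationarity, because the losses here have summable weights. Paper \cite{hallak} points out a different weakness of the measure: sliding-window local regret can be sub-linear while dynamic regret is linear.

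Neither of our two lemmas is a new idea. The Lipschitz dependence of soft values on the reward parameter is used in \cite{zeng,lz}. Bounding $\ell_2$-regularized gradient iterates by writing them as averages is familiar from support vector machines \cite{pegasos,lsb}, and \cite[Claim 1]{lz} states a bound of this kind. What we add is that these two facts alone imply the theorem, constants included.

\section{Problem Formulation}
We use the setting of \cite{lz}. A Markov decision process has state set $\mathcal{S}$, action set $\mathcal{A}$, transition kernel $P$, and discount factor $\gamma\in[0,1)$. Either set may be continuous. For $\theta\in\mathbb{R}^d$, let $r_\theta$ be a reward function and let $\pi_\theta$ be its soft Bellman policy, the maximizer of discounted reward plus causal entropy (see Appendix \ref{app:notions}). Fix a prior $\bar\theta\in\mathbb{R}^d$ and a weight $\lambda>0$. The expert reveals $(s_t^E,a_t^E)$ at time $t$, which defines the loss
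\begin{equation}\label{eq:loss}
L_t(\theta)\triangleq\gamma^t\Bigl(-\log\pi_\theta(a_t^E|s_t^E)+\frac{\lambda}{2}\|\theta-\bar\theta\|^2\Bigr).
\end{equation}
After $T\geq1$ rounds, the local regret of the iterates $\theta_0,\theta_1,\dots$ is
\begin{equation}\label{eq:localregret}
\mathcal{R}_T\triangleq\sum_{t=0}^{T-1}\Bigl\|\frac{1}{t+1}\sum_{i=0}^t\nabla L_i(\theta_t)\Bigr\|^2.
\end{equation}

\textbf{The bound to be proved}. Theorem 1 of \cite{lz} concerns MERIT-IRL with step sizes $\alpha_t=\frac{1-\gamma}{\lambda\sqrt{t+1}}$. Its hypotheses are Assumption \ref{ass:reward} below, with Lipschitz constant $\bar C_r$, and an ergodicity assumption with constants $C_M>0$ and $\rho\in(0,1)$. Its conclusion is
\begin{equation}\label{eq:target}
E[\mathcal{R}_T]\leq\Bigl(D_1+\frac{8C_M\bar C_r^2(2-\gamma)^2}{(1-\rho\gamma^2)(1-\gamma)^2}\Bigr)(\log T+1)+D_2\sqrt T+D_3\sqrt T(\log T+1).
\end{equation}
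Here the expectation is over the expert's data and the learner's rollouts, $D_2$ and $D_3$ are positive constants, and
\[
D_1=\frac{8\bar C_r^2(2-\gamma)^2}{(1-\gamma)^4}.
\]
The right side of \eqref{eq:target} is at least $D_1$, so it suffices to show that $\mathcal{R}_T\leq D_1$ always holds.

\section{Algorithm and Theoretical Analysis}
We first recall the algorithm and then state the results. The proofs are in Appendix \ref{app:proof}.

\subsection{The algorithm}
MERIT-IRL \cite[Algorithm 1]{lz} starts from $\theta_0=\bar\theta$ and a policy $\pi_0$. Each round makes two updates.

\textbf{Policy update}. One step of soft policy iteration under $r_{\theta_t}$ turns $\pi_t$ into $\pi_{t+1}$. We use no property of this step.

\textbf{Reward update}. The learner forms two trajectories. The first, $\{(s_i',a_i')\}_{i\geq0}$, follows $\pi_{t+1}$ from $s_0^E$. The second, $\{(s_i'',a_i'')\}_{i\geq0}$, copies the expert through time $t$ and follows $\pi_{t+1}$ afterwards. With
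\[
u_t\triangleq\sum_{i=0}^\infty\gamma^i\bigl(\nabla_\theta r_{\theta_t}(s_i',a_i')-\nabla_\theta r_{\theta_t}(s_i'',a_i'')\bigr),
\qquad
w_t\triangleq\sum_{i=0}^t\gamma^i=\frac{1-\gamma^{t+1}}{1-\gamma},
\]
the new parameter is
\begin{equation}\label{eq:update}
\theta_{t+1}=\theta_t-\alpha_t\bigl(u_t+\lambda w_t(\theta_t-\bar\theta)\bigr).
\end{equation}
We allow any step sizes such that
\begin{equation}\label{eq:step}
\beta_t\triangleq\lambda\alpha_tw_t\in[0,1]\quad\text{for all }t\geq0.
\end{equation}
Both schedules of \cite{lz} qualify. Their Theorem 1 has $\beta_t=(1-\gamma^{t+1})/\sqrt{t+1}$, and their Theorem 2 has $\beta_t=1/(t+1)$.

\subsection{Theoretical analysis}
Of the two assumptions behind \eqref{eq:target}, we keep only the first.

\begin{assumption}\label{ass:reward}
For every $(s,a)$, the map $\theta\mapsto r_\theta(s,a)$ is $\bar C_r$-Lipschitz and has a $\tilde C_r$-Lipschitz gradient.
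\end{assumption}

The constant $\tilde C_r$ appears in none of our bounds. It serves only to confirm that the gradients in \eqref{eq:localregret} exist. Put
\[
K\triangleq\frac{2\bar C_r}{1-\gamma}.
\]
The following lemmas control the two terms of the loss \eqref{eq:loss}.

\begin{lemma}\label{lem:lipschitz}
Under Assumption \ref{ass:reward}, the map $\theta\mapsto\log\pi_\theta(a|s)$ is $K$-Lipschitz for every $(s,a)$.
\end{lemma}

\begin{lemma}\label{lem:ball}
Under Assumption \ref{ass:reward} and condition \eqref{eq:step}, every iterate satisfies $\lambda\|\theta_t-\bar\theta\|\leq K$.
\end{lemma}

Together they give $\|\nabla L_i(\theta_t)\|\leq2K\gamma^i$. Summing this estimate proves the main theorem.

\begin{theorem}\label{thm:local}
Under Assumption \ref{ass:reward} and condition \eqref{eq:step}, for every expert sequence, every outcome of the rollouts, and every $T\geq1$,
\[
\mathcal{R}_T\leq\frac{32\bar C_r^2}{(1-\gamma)^3}\leq D_1.
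\]
In particular, \eqref{eq:target} holds.
\end{theorem}

Since Theorem \ref{thm:local} is pathwise, it holds under any law of the data. It thus also covers the stationary sampling of \cite[Lemma 2]{lz}. The two lemmas bound the ordinary regret as well.

\begin{theorem}\label{thm:regret}
In the setting of Theorem \ref{thm:local}, every $\theta\in\mathbb{R}^d$ satisfies
\[
\sum_{t=0}^{T-1}\bigl(L_t(\theta_t)-L_t(\theta)\bigr)\leq\frac{8\bar C_r^2}{\lambda(1-\gamma)^3}.
\]
\end{theorem}

Take expectations and let $\theta$ minimize the expected total loss. This gives a bound of the form $D_4+D_5(\log T+1)$ in \cite[Theorem 2]{lz}, with the constant above in place of $D_4$ and zero in place of $D_5$.

\section{Conclusion}
The local regret theorem for MERIT-IRL follows from a Lipschitz bound, an invariant ball, and the summability of the discount weights. The argument gives constant local regret and constant regret on every trajectory. Appendix \ref{app:limitations} explains what such bounds do and do not say about learning.

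\appendix

\section{Distinction from the analysis of Liu and Zhu}\label{app:distinction}
\textbf{Distinction in method}. The proof of \eqref{eq:target} in \cite{lz} passes through one proposition, four lemmas, and five claims. It bounds the Hessian of the loss, shows that $\pi_{t+1}$ tracks $\pi_{\theta_t}$, estimates the bias of the gradient, runs a descent argument under a stationary distribution, and transfers the result to the expert's chain by mixing. Our proof needs none of these five steps.

\textbf{Distinction in the bound on the iterates}. Claim 1 of \cite{lz} asserts $\|\theta_t-\bar\theta\|\leq2\bar C_r/\lambda$. Its proof bounds $1-\lambda\alpha_tw_t$ from above by $1-\lambda\alpha_t/(1-\gamma)$. For $\gamma>0$ this inequality goes the other way, since $w_t<1/(1-\gamma)$. Lemma \ref{lem:ball} proves the larger radius $2\bar C_r/(\lambda(1-\gamma))$, which is still small enough to recover $D_1$.

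\section{Proof}\label{app:proof}
We recall the soft Bellman policy, prove the four statements, and finally check that the losses are differentiable.

\subsection{Notions}\label{app:notions}
The soft value of a policy $\pi$ and the optimal soft values are
\begin{gather*}
V_{\theta,\pi}(s)\triangleq E^\pi\Bigl[\sum_{k=0}^\infty\gamma^k\bigl(r_\theta(S_k,A_k)-\log\pi(A_k|S_k)\bigr)\Bigm|S_0=s\Bigr],\\
V_\theta(s)\triangleq\sup_\pi V_{\theta,\pi}(s),\qquad
Q_\theta(s,a)\triangleq r_\theta(s,a)+\gamma E_{S'\sim P(\cdot|s,a)}[V_\theta(S')].
\end{gather*}
As in \cite{lz}, the formulation presupposes that the optimal values are finite. This holds, for example, if each $r_\theta$ is bounded and $\mathcal{A}$ is finite or has finite positive volume. The soft Bellman policy is given by
\begin{equation}\label{eq:policy}
\log\pi_\theta(a|s)=Q_\theta(s,a)-V_\theta(s),\qquad V_\theta(s)=\log\int_{\mathcal{A}}e^{Q_\theta(s,a)}\,da,
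\end{equation}
with a sum in place of the integral for discrete actions. This is the standard solution of the entropy-regularized control problem; see \cite[Theorems 1 and 2]{haarnoja} and \cite[Section 2.2]{zeng2}. It is also how \cite{lz} specifies $\pi_\theta$, and it is the only outside fact we use.

\subsection{Proof of Lemma \ref{lem:lipschitz}}\label{app:lipschitz}
For a fixed policy $\pi$, neither the law of the trajectory nor the entropy term depends on $\theta$. Hence
\[
V_{\theta,\pi}(s)\leq V_{\theta',\pi}(s)+\frac{\bar C_r}{1-\gamma}\|\theta-\theta'\|.
\]
Taking the supremum over $\pi$, and then exchanging $\theta$ and $\theta'$, shows that $V_\theta(s)$ is $\frac K2$-Lipschitz in $\theta$. So is $Q_\theta(s,a)$, because $\bar C_r+\gamma\frac K2=\frac K2$. Their difference $\log\pi_\theta(a|s)$ is therefore $K$-Lipschitz. \qed

\subsection{Proof of Lemma \ref{lem:ball}}
Let $x_t\triangleq\lambda(\theta_t-\bar\theta)$. Then $x_0=0$, and \eqref{eq:update} is the convex combination
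\[
x_{t+1}=(1-\beta_t)\,x_t+\beta_t\,(-u_t/w_t).
\]
Since $\|\nabla_\theta r_\theta\|\leq\bar C_r$, we have $\|u_t\|\leq K$. Since $w_t\geq1$, also $\|u_t/w_t\|\leq K$. By induction, $\|x_t\|\leq K$ for all $t$. \qed

\subsection{Proof of Theorem \ref{thm:local}}
By Lemmas \ref{lem:lipschitz} and \ref{lem:ball},
\[
\|\nabla L_i(\theta_t)\|\leq\gamma^i\bigl(\|\nabla_\theta\log\pi_{\theta_t}(a_i^E|s_i^E)\|+\lambda\|\theta_t-\bar\theta\|\bigr)\leq2K\gamma^i.
\]
Let $H\triangleq1/(1-\gamma)$, so that $w_t\leq\min\{t+1,H\}$. The function $\min\{1,H^2/y^2\}$ is non-increasing in $y>0$, so
\[
\mathcal{R}_T\leq4K^2\sum_{t=0}^{T-1}\Bigl(\frac{w_t}{t+1}\Bigr)^2
\leq4K^2\int_0^\infty\min\Bigl\{1,\frac{H^2}{y^2}\Bigr\}\,dy
=8K^2H=\frac{32\bar C_r^2}{(1-\gamma)^3}.
\]
This is at most $D_1$ because $4(1-\gamma)\leq(2-\gamma)^2$. Taking expectations gives \eqref{eq:target}. \qed

\subsection{Proof of Theorem \ref{thm:regret}}
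Let $p\triangleq\|\theta_t-\bar\theta\|$ and $q\triangleq\|\theta-\bar\theta\|$. Since $\|\theta_t-\theta\|\leq p+q$, Lemma \ref{lem:lipschitz} gives
\[
L_t(\theta_t)-L_t(\theta)\leq\gamma^t\Bigl[\Bigl(Kp+\frac\lambda2p^2\Bigr)+\Bigl(Kq-\frac\lambda2q^2\Bigr)\Bigr]
\leq\gamma^t\Bigl[\frac{3K^2}{2\lambda}+\frac{K^2}{2\lambda}\Bigr].
\]
The second inequality uses $p\leq K/\lambda$ from Lemma \ref{lem:ball} and maximizes over $q$. The sum over $t$ is at most $\frac{2K^2}{\lambda(1-\gamma)}=\frac{8\bar C_r^2}{\lambda(1-\gamma)^3}$. \qed

\subsection{Existence of the gradients}
Definition \eqref{eq:localregret} takes for granted that $L_i$ is differentiable. For completeness, we derive this from Assumption \ref{ass:reward}. Put $\Delta V\triangleq V_{\theta+h}-V_\theta$ and $\Delta Q\triangleq Q_{\theta+h}-Q_\theta$. By Appendix \ref{app:lipschitz}, both are at most $K\|h\|/2$ in absolute value. As $h\to0$, equation \eqref{eq:policy} and Taylor's theorem give, uniformly in $s$,
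\begin{align*}
\Delta V(s)&=\log\int_{\mathcal{A}}\pi_\theta(a|s)e^{\Delta Q(s,a)}\,da
=\int_{\mathcal{A}}\pi_\theta(a|s)\Delta Q(s,a)\,da+O(\|h\|^2)\\
&=E^{\pi_\theta}\bigl[h^\top\nabla_\theta r_\theta(S_0,A_0)+\gamma\Delta V(S_1)\bigm|S_0=s\bigr]+O(\|h\|^2).
\end{align*}
Since $\Delta V$ is bounded and $\gamma<1$, iterating this identity yields
\[
\Delta V(s)=h^\top E^{\pi_\theta}\Bigl[\sum_{k=0}^\infty\gamma^k\nabla_\theta r_\theta(S_k,A_k)\Bigm|S_0=s\Bigr]+O(\|h\|^2),
\]
again uniformly in $s$. Thus $V_\theta$ is differentiable in $\theta$, and by uniformity so are $Q_\theta$, $\log\pi_\theta$, and $L_i$. \qed

\section{Limitations}\label{app:limitations}
Condition \eqref{eq:step} allows $\alpha_t=0$. Both theorems therefore also hold for a learner that never moves from $\bar\theta$, so sub-linear regret or local regret for the losses \eqref{eq:loss} does not by itself show that a reward is being learned. This is a property of the performance measures, and it has no bearing on the experiments in \cite{lz}. The proof in \cite{lz} also contains intermediate estimates, such as the convergence of $\pi_{t+1}$ to $\pi_{\theta_t}$. They are not part of the theorem, and we neither use nor reprove them. A more demanding measure would divide by $w_t$ rather than $t+1$ in \eqref{eq:localregret}; we make no claim about it.

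\end{document}
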